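\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Assumptions}[Theorem]{Assumptions}
\newtheorem{Remark}[Theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\av}[1]{\left\langle #1\right\rangle}

\title{Small Jumps and the Mean-Field Limit of the Linear-Quadratic Storage Problem in Smart Grids}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we study when a mean-field game describes a large grid of batteries that can react to the spot price. The price is affine, costs are quadratic in the charging rate, capacity is a hard constraint, and batteries start neither empty nor full. All productions are public, except for an independent square-integrable L\'evy shock which is seen only through the price. If the shock has a Brownian part, or enough small jumps of both signs, we prove that the storage levels converge to the mean-field ones along every sequence of pure-strategy approximate Nash equilibria with vanishing error and observation lag. Then, for pure-jump shocks such as compound Poisson or variance gamma processes, we exhibit a game in which a cartel survives with any number of nodes. For L\'evy densities $k(x)/|x|$ with $k(x)\to k_0\in[0,\infty]$ at the origin, the mean-field limit holds for all data if and only if there is a Brownian part or $k_0=\infty$.
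\end{abstract}

\section{Introduction}

\paragraph{Storage problem with jumps}
Alasseur, Ben Tahar and Matoussi \cite{ABM} model a power network by $N$ nodes which produce, store and trade electricity at a price set by the aggregate demand. Manai, Matoussi and Salhi \cite{MMS} add jumps to account for unpredictable production. They write the $N$-node game with the capacity constraint $0\le S\le S_{\max}$ and replace it by a mean-field problem. They study the latter, without the constraint, through a forward-backward SDE with jumps. The solvability of such mean-field equations has since been obtained under much weaker hypotheses, see Feng and Garry \cite{FG}.

The replacement of the $N$-node game by its mean-field version is not justified in \cite{MMS}. For related models of price formation, convergence is known for open-loop or price-taking agents \cite{FTT,FT}, and finite games between battery operators are studied in \cite{HLZ}. However, a battery operator watches the price and can react to it. This allows the nodes to monitor one another, and possibly to behave as a cartel even when each of them is very small.

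\paragraph{Mean-field limit of closed-loop equilibria}
The convergence of closed-loop equilibria was proved by Cardaliaguet, Delarue, Lasry and Lions \cite{CDLL} through the master equation. Lacker \cite{La}, Lacker and Le Flem \cite{LL} and Djete \cite{Dj} characterized the limits of arbitrary approximate equilibria, the last author allowing interaction through the controls. In these works, a non-degenerate Brownian motion acts on every controlled state. The level of a battery carries no noise and is constrained, so they do not apply here. Cardaliaguet and Rainer \cite{CR} showed that punishments create additional limits in ergodic games.

The idea that aggregate noise makes small players behave as price takers is due to Green \cite{Gr}, see also \cite{Sa,FLP}. These results are in discrete time and rest on the weak dependence of the law of the public signal on the action of one player. Cartels which monitor a noisy price go back to Green and Porter \cite{GP}. Abreu, Milgrom and Pearce \cite{AMP} and Sannikov and Skrzypacz \cite{SS} studied Poisson and Brownian monitoring when actions change a jump intensity or a drift. In the storage problem, an action changes the \emph{level} of a price observed in continuous time. Under a deviation, the law of the price can therefore be singular with respect to its equilibrium law, however large $N$ is.

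\paragraph{Contributions}
We consider the one-region linear-quadratic model of \cite{MMS}, with its capacity constraint. The production of the rest of the world contains an independent, centered, square-integrable L\'evy shock $L$, with Gaussian coefficient $\sigma$ and L\'evy measure $\nu$. The nodes observe everything exogenous except $L$, and they observe the price with a lag $\delta_N\to0$. We prove that the validity of the mean-field model depends on the small-scale behavior of $L$.
\begin{itemize}
\item Suppose that $\sigma>0$, or that $\epsilon^{-2}\int x^2\nu(dx)\to\infty$ as $\epsilon\to0$, both when the integral is taken over $(0,\epsilon]$ and when it is taken over $[-\epsilon,0)$. Then the storage levels and the integrated price converge to their mean-field values along \emph{every} sequence of $\varepsilon_N$-equilibria with $\varepsilon_N\to0$ (Theorem \ref{thm:H1}). The strategies need not be symmetric, Markovian, continuous or bounded.
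\item Suppose that $\sigma=0$ and that $\nu$ is at most a finite measure plus $k\,dx/|x|$. Then, in an explicit game where leftover energy is marked to market, there are $O(\delta_N+1/N)$-equilibria which stay away from the unique mean-field equilibrium and are strictly better for every node (Theorem \ref{thm:H2}).
\end{itemize}
For L\'evy densities $k(x)/|x|$ such that $k$ has a limit at the origin, this gives a necessary and sufficient condition (Corollary \ref{cor:iff}). In particular, jumps of finite activity, as in \cite{MMS}, never suffice by themselves. The condition on $\nu$ in the first result is, on each half-line, the one under which Asmussen and Rosi\'nski \cite{AR} approximate small jumps by a Brownian motion.

The first proof rests on a deviation that the other nodes cannot detect. The deviating node keeps the fast part of its prescribed action and corrects only the slow part. When $\sigma=0$, it carries out this correction by small random jumps that imitate those of $L$. The capacity constraint bounds what the others can inflict on it if it has to give up.

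Our results concern pure strategies, an affine price, costs quadratic in the charging rate, no bound on this rate, and initial levels strictly between $0$ and $S_{\max}$. We obtain no rate of convergence. The mode of convergence cannot be strengthened to that of the charging rates in $L^2$, or of the costs (Proposition \ref{prop:chatter}).

Section \ref{sec:frame} fixes the notations. In Section \ref{sec:game}, we define the game and study it under the two assumptions above, called \textbf{(H1)} and \textbf{(H2)}. Section \ref{sec:appl} applies the results to the usual jump models. The Appendix treats the constrained mean-field equilibrium and shows that approximate equilibria exist.

\section{Framework: Notations and setting}\label{sec:frame}

Fix $T>0$. Let $\Omega=\Omega^c\times(\Omega')^{\mathbb N}$ be a product of filtered probability spaces, with product filtration $\F$. In $\omega=(\omega^c,\omega^1,\omega^2,\dots)$, the coordinate $\omega^c$ carries the observed common factors, such as the weather, and $\omega^i$ carries the data of node $i$. On a further independent factor we are given a centered, square-integrable L\'evy process $L$ with Gaussian coefficient $\sigma\ge0$ and L\'evy measure $\nu$. The filtration generated by $\F$ and $L$ is $\G$. We use the following notations.
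\begin{itemize}
\item $H=L^2(0,T)$, with scalar product $(\cdot,\cdot)$ and norm $|\cdot|$. For a process $X$, $\|X\|^2=\E|X|^2$.
\item $\av{X}$, or $\av{X^i}$, is the average $\frac1N\sum_{i=1}^NX^i$.
\item If $X$ is a function of $(\omega^c,\omega^1,L)$, its copy $X^i$ is obtained by replacing $\omega^1$ with $\omega^i$, and $\bar X$ is its integral in $\omega^1$. By conditional independence,
\begin{equation}\label{lln}
\|\av{X}-\bar X\|\le N^{-1/2}\|X\|.
\end{equation}
\item A map $a_t(\omega,\xi)$, $\xi\in H$, is \emph{$\delta$-causal} if it is measurable for the product of the $\F$-progressive $\sigma$-field and $\mathcal B(H)$, and if $a_t(\omega,\xi)=a_t(\omega,\xi\1_{[0,t-\delta]})$. We usually omit $\omega$.
\item For $h>0$ and $u\in H$, $v=E_hu$ is the solution of $h\dot v+v=u$, $v_0=0$. For all $t$,
\begin{equation}\label{filter}
\int_0^tu^2ds=\int_0^t(v^2+h^2\dot v^2)\,ds+hv_t^2,\qquad \int_0^tuv\,ds\ge\int_0^tv^2ds .
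\end{equation}
The adjoints $E_h^*$ are contractions of $H$ and converge strongly to the identity as $h\to0$.
\end{itemize}
The letter $\kappa$ denotes constants which depend only on the data of the model. Further dependence is shown by subscripts.

\section{The storage game with $N$ nodes}\label{sec:game}

Node $i$ has net production $Q^i$, a battery of capacity $R=S_{\max}$ and a charging rate $\alpha^i$. The rest of the world produces $Q^0=Q^c-L$. Storage levels and spot price are given by
\[
\textbf{(S)}\qquad
\begin{cases}
S^i_t=S^i_0+\int_0^t\alpha^i_s\,ds\in[0,R],\\[2pt]
P_t=p_0+p_1\big(-Q^0_t-\av{Q_t}+\av{\alpha_t}\big).
\end{cases}
\]
A path $a\in H$ is \emph{feasible} for node $i$ if $S^a=S^i_0+\int_0^\cdot a\,ds$ stays in $[0,R]$. Its cost at the price $P$ is
\[
\mathcal C^i(a,P)=(P,a-Q^i)+\frac K2|Q^i-a|^2+\frac C2|a|^2+G^i(a)-\lambda L_T(S^a_T-S^i_0),
\]
where $G^i(a)=\int_0^T\ell(S^a_t)\,dt+g(S^a_T)$. The costs of \cite{MMS} correspond to quadratic $\ell,g$ and $\lambda=0$. The choice $\lambda=p_1$ includes the last value of the shock in the valuation of leftover energy.

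\begin{Assumptions}\label{ass}
The following conditions are in force throughout.
\begin{itemize}
\item[1-] $p_1>0$, $c:=K+C>0$, $p_0,\lambda\in\R$, and $\ell,g$ are convex and Lipschitz on $[0,R]$.
\item[2-] The $(S^i_0,Q^i)$ are the copies of a function $(S_0,Q)$ of $(\omega^c,\omega^1)$. The level $S_0$ is $\mathcal F_0$-measurable and $0<S_0<R$.
\item[3-] $Q=Q_0+A+M$ is a c\`adl\`ag $\F$-semimartingale, where $Q_0$, the total variation of $A$ and the martingale $M$ are square integrable.
\item[4-] $Q^c$ is a progressive function of $\omega^c$ with paths in $H$, and $\|Q^c\|<\infty$.
\end{itemize}
\end{Assumptions}
Condition 3 holds for jump diffusions with the usual Lipschitz and square-integrability conditions, driven by common and individual noises.

A \emph{strategy} of node $i$ with lag $\delta>0$ is a $\delta$-causal map $a^i(\omega,P)$ whose path is feasible for every $(\omega,P)$. Given $N$ strategies, the system \textbf{(S)} with $\alpha^i=a^i(P)$ has a unique solution, constructed on successive intervals of length $\delta$.

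\begin{Definition}[Approximate Nash equilibrium]
A profile of strategies is an $\varepsilon$-equilibrium if $\|\alpha^i\|<\infty$ for all $i$, and no node $i$ has another strategy with the same lag whose cost is integrable with expectation smaller than $\E\,\mathcal C^i(\alpha^i,P)-\varepsilon$.
\end{Definition}

\begin{Definition}[Mean-field equilibrium]
Let $\mathbb A$ be the set of feasible $\G$-progressive functions $a$ of $(\omega^c,\omega^1,L)$ with $\|a\|<\infty$. A mean-field equilibrium is an $\alpha^*\in\mathbb A$ which minimizes $\E\,\mathcal C^1(a,P^*)$ over $a\in\mathbb A$, where $P^*=p_0+p_1(-Q^0-\bar Q+\bar\alpha^*)$.
\end{Definition}

The next statement holds for every $L$. It is proved in the Appendix by standard arguments.

\begin{Proposition}\label{prop:mf}
\emph{(i)} There is a unique mean-field equilibrium $\alpha^*$. Let $S^*$ be its storage level and $\Psi=c\alpha^*+P^*-KQ-\lambda L_T$. For every $\G$-progressive $a$, feasible for node $i$, with $\|a\|<\infty$,
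\begin{equation}\label{VI}
\E\big[(\Psi^i,a-\alpha^{*i})+G^i(a)-G^i(\alpha^{*i})\big]\ge0 .
\end{equation}
\emph{(ii)} For $\rho\in(0,1)$, there is a bounded map $\hat\alpha(\omega^c,\omega^1,\xi)$, $\delta$-causal for some $\delta>0$ and uniformly Lipschitz in $\xi\in H$, such that $\|\hat\alpha(L)-\alpha^*\|\le\rho$. For all $\xi$, its storage level $\hat S$ stays in $[r,R-r]$, where $r>0$ is a function of $S_0$.

\noindent\emph{(iii)} For all positive lags $\delta_N\to0$, there exist $\varepsilon_N$-equilibria with $\varepsilon_N\to0$.
\end{Proposition}

It is convenient to express strategies in terms of the shock that the nodes infer from the price. Given a profile and $\xi\in H$, the equation
\[
P=p_0+p_1\big(\xi-Q^c-\av{Q}+\av{a(P)}\big)
\]
has a unique solution $P[\xi]$. The map $\xi\mapsto P[\xi]$ is a bijection of $H$, non-anticipative in both directions, and $\alpha^j(\xi):=a^j(P[\xi])$ is $\delta$-causal. Conversely, any feasible $\delta$-causal maps $\alpha^j(\xi)$ come from a profile: replace $a(P)$ by $\alpha(\xi)$ in the equation and solve for $\xi$ step by step.

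Without deviation, $\xi=L$. The deviations of node $i$ are exactly the feasible $\delta$-causal maps $\beta(\xi)$. Under such a deviation, each other node $j$ plays $\alpha^j(\xi)$, where
\begin{equation}\label{inferred}
\xi=L+\frac1N\big(\beta(\xi)-\alpha^i(\xi)\big).
\end{equation}

Finally, let $m$ be the average charging rate. Up to an integrable term that no node controls, the cost of node $i$ is $\Gamma^i(a,m,L)$, where for a c\`adl\`ag path $\zeta$
\begin{equation}\label{Gamma}
\begin{aligned}
\Gamma^i(a,m,\zeta)&=\frac c2|a|^2+p_1(m,a)+(B^i(\zeta),a)+G^i(a)-p_1(m,Q^i),\\
B^i(\zeta)&=p_0+p_1\big(\zeta-Q^c-\av Q\big)-KQ^i-\lambda\zeta_T .
\end{aligned}
\end{equation}
The variables $|B^i(L)|^2$ are uniformly integrable over $i$ and $N$, because averages of identically distributed integrable variables are uniformly integrable.

\subsection{Convergence under \textbf{(H1)}}

Put $V_+(\epsilon)=\int_{(0,\epsilon]}x^2\nu(dx)$ and $V_-(\epsilon)=\int_{[-\epsilon,0)}x^2\nu(dx)$. In this part we assume
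\[
\textbf{(H1)}\qquad \sigma>0,\qquad\text{or}\qquad \lim_{\epsilon\to0}\frac{\min(V_+(\epsilon),V_-(\epsilon))}{\epsilon^2}=\infty .
\]
We fix $\varepsilon_N$-equilibria $(\alpha^i)_{i\le N}$ with lags $\delta_N$, where $\varepsilon_N\le1$ and $\varepsilon_N,\delta_N\to0$. We begin with an estimate which shows that the capacity constraint limits every punishment.

\begin{Lemma}\label{lem:apriori}
\emph{(i)} Let $m$ be $\F$-progressive, with paths in $H$ and $|\int_s^tm|\le R$ for all $s,t$. Then $\E\,(m,Q^i)^2\le\kappa$. The same holds if $m$ also depends on variables independent of $\omega$.

\noindent\emph{(ii)} $\av{\|\alpha^i(L)\|^2}\le\kappa$.
\end{Lemma}

\begin{proof}
(i) The process $\Sigma=\int_0^\cdot m\,ds$ is continuous and bounded by $R$, and $(m,Q^i)=\Sigma_TQ^i_T-\int_0^T\Sigma\,dQ^i$. The bound follows from Assumptions \ref{ass}. Independent variables are handled by conditioning.

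(ii) By (i), the deviation $\beta=0$ gives $\E\,\Gamma^i(\alpha^i,\av\alpha,L)\le\kappa$. Average over $i$, and use $\av{(\av\alpha,\alpha^i)}\ge0$ together with (i). The quantity $y=\av{\|\alpha^i\|^2}$ then satisfies $cy/2\le\kappa(1+\sqrt y)$.
\end{proof}

The next lemma is the only place where \textbf{(H1)} is used. It says that a node can change its rate by any absolutely continuous amount of bounded energy, approximately, without being noticed.

\begin{Lemma}\label{lem:hide}
Assume \textbf{(H1)} and let $\Lambda>0$. There are positive numbers $\eta_N\to0$, depending only on $\Lambda$, $T$ and the law of $L$, with the following property. Let $\delta>0$, let $\dot d$ be $\delta$-causal with $|\dot d(\omega,\xi)|\le\Lambda$ in $H$ for all $(\omega,\xi)$, and put $d=\int_0^\cdot\dot d\,ds$. Then there is a $\delta$-causal map $\Delta$ with values in $\R\cup\{\infty\}$, depending also on a variable $\Xi$ independent of $(\omega,L)$, such that the equation $\xi=L+\Delta(\xi)/N$ has a.s.\ a c\`adl\`ag solution and
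\[
\E\sup_t|\Delta_t(\xi)-d_t(\xi)|^2\le\eta_N^3,\qquad
\big\|\mathrm{Law}(\omega,\xi)-\mathrm{Law}(\omega,L)\big\|_{TV}\le\eta_N .
\]
\end{Lemma}

\begin{proof}
Fix $\omega$. We construct $\xi$ on the intervals $I_l=(l\delta,(l+1)\delta]$ in turn. On $I_l$, the function $\dot d(\xi)$ is determined by the restriction of $\xi$ to $[0,l\delta]$. We bound the relative entropy $\mathcal H$ of the law of $\xi$ with respect to that of $L$, using the chain rule over these intervals.

If $\sigma>0$, take $\Delta=d$. The Cameron--Martin formula gives $\mathcal H\le\Lambda^2/(2\sigma^2N^2)$.

Let now $\sigma=0$. By \textbf{(H1)}, $N^2V_\pm(\gamma/N)\to\infty$ for each fixed $\gamma>0$. Hence there is $\epsilon=\epsilon_N$ such that $N\epsilon\to0$ and $N^2V_\pm(\epsilon)\to\infty$. Set
\[
\psi_t(x)=\frac{(\dot d_t)^+\,x}{NV_+(\epsilon)}\1_{(0,\epsilon]}(x)+\frac{(\dot d_t)^-\,|x|}{NV_-(\epsilon)}\1_{[-\epsilon,0)}(x).
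\]
Let $\Xi$ be a Poisson point process on $[0,T]\times\R\times\R_+$ with intensity $dt\,\nu(dx)\,dz$, and put
\[
\Delta_t=N\sum_{(s,x,z)\in\Xi,\ s\le t}x\,\1_{\{z<\psi_s(x)\}},
\]
with the value $\infty$ if the series does not converge absolutely. We have
\[
N\!\int|x|\psi_t\,d\nu=|\dot d_t|,\qquad N\!\int x\psi_t\,d\nu=\dot d_t,\qquad N^2\!\int x^2\psi_t\,d\nu\le N\epsilon|\dot d_t| .
\]
Along $\xi$, the series therefore converges a.s., and $\Delta-d$ is a martingale. By Doob's inequality, $\E\sup_t|\Delta_t-d_t|^2\le4N\epsilon\Lambda\sqrt T$.

The increments of $L$ on $I_l$ are the sums of its jumps, compensated by $dt\,\nu(dx)$. Those of $\xi$ are the same function of the jumps of $\xi$. Given the past, the latter form a Poisson point process of intensity $(1+\psi_t(x))\,dt\,\nu(dx)$. The entropy formula for Poisson processes gives
\[
\mathcal H\le\E\int_0^T\!\!\int\big[(1+\psi)\log(1+\psi)-\psi\big]d\nu\,dt\le\frac12\E\int_0^T\!\!\int\psi^2d\nu\,dt\le\frac{\Lambda^2}{2N^2\min(V_+(\epsilon),V_-(\epsilon))}.
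\]
In both cases, the bounds tend to zero uniformly in $\omega$, $\delta$ and $d$. We conclude by Pinsker's inequality.
\end{proof}

We now describe the action that a deviating node aims at. Fix $\rho$, and take $\hat\alpha$ and $r$ from Proposition \ref{prop:mf}. Fix $n\ge1$, then $h>0$ so small that $\P(r<2n\sqrt h)\le n^{-2}$. For large $N$, the map $\hat\alpha$ is $\delta_N$-causal. Define, as functions of $(\omega,\xi)$,
\[
m=\av\alpha,\qquad u^i=\alpha^i-\hat\alpha^i,\qquad v^i=E_hu^i,
\]
\[
\tau=T\wedge\inf\Big\{t:\int_0^tm^2ds\ge n\Big\},\qquad \tau^i=\tau\wedge\inf\Big\{t:\int_0^t(u^i)^2ds\ge n^2\Big\},
\]
except that we set $\tau^i=0$ when $r^i<2n\sqrt h$. Let
\[
b^i=(\alpha^i-v^i)\1_{[0,\tau^i)}=(\hat\alpha^i+h\dot v^i)\1_{[0,\tau^i)} .
\]
By \eqref{filter},
\begin{equation}\label{level}
|b^i|\le\kappa_\rho+n,\qquad\text{and}\qquad S^{b^i}_t=\hat S^i_t+hv^i_t,\quad h|v^i_t|\le n\sqrt h\quad\text{for }t\le\tau^i .
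\end{equation}
In particular $b^i$ is feasible. At $\xi=L$, Lemma \ref{lem:apriori} and Markov's inequality give
\begin{equation}\label{rare}
\av{\|u^i\|^2}\le\kappa,\qquad \P(\tau<T)\le\frac\kappa n,\qquad \av{\P(\tau^i<\tau)}\le\frac\kappa{n^2}.
\end{equation}
The following inequality compares $\alpha^i$ with $b^i$ as if the other nodes did not react.

\begin{Proposition}\label{prop:taking}
Assume \textbf{(H1)}. With all quantities evaluated at $\xi=L$,
\[
\E\,\Gamma^i(\alpha^i,m,L)\le\E\,\Gamma^i(b^i,m,L)+\kappa\,\P(\tau^i<T)^{1/2}+o(1),
\]
where $o(1)\to0$ as $N\to\infty$, uniformly in $i$, for fixed $\rho,n,h$.
\end{Proposition}

\begin{proof}
Apply Lemma \ref{lem:hide} to $\dot d=-h^{-1}(u^i-v^i)\1_{[0,\tau^i)}$. Then $d_t=-v^i_{t\wedge\tau^i}$, and \eqref{filter} allows $\Lambda=n/h$. Let
\[
\theta=\tau^i\wedge\inf\Big\{t:\int_0^t(\Delta-d)^2ds\ge\eta_N^2\Big\},\qquad \beta=(\alpha^i+\Delta)\1_{[0,\theta)} .
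\]
Up to time $\theta$, the level $S^\beta$ is within $n\sqrt h+\sqrt T\eta_N$ of $\hat S^i$, and it is constant afterwards. For large $N$, the map $\beta$ is thus feasible for every input and every value of $\Xi$. Each value of $\Xi$ gives a deviation, and we may integrate the equilibrium inequality over $\Xi$. The estimates below also show that the cost is integrable.

Let $\xi$ be the process of Lemma \ref{lem:hide}, and evaluate $\theta,\tau^i,\beta,b^i,m$ at this $\xi$. By induction over the intervals of length $\delta_N$, the solution of \eqref{inferred} coincides with $\xi$ on $[0,\theta)$. So the deviating node plays $\beta(\xi)$, and the actual average rate $\tilde m$ equals $m+\Delta/N$ on $[0,\theta)$. We compare
\[
\Gamma^i(\beta,\tilde m,L)\qquad\text{with}\qquad F(\omega,\xi):=\Gamma^i(b^i(\xi),m(\xi),\xi).
\]

Consider the first four terms of \eqref{Gamma}. Both $\beta$ and $b^i$ are bounded in $H$ and vanish after $\tau$. Moreover $|m\1_{[0,\tau)}|^2\le n$, $|\Delta\1_{[0,\theta)}|\le n+\eta_N$, and $\sup_t|\Delta_t|$ is bounded in $L^2$. These four terms are therefore bounded in $L^2$ in both expressions, uniformly in $i$ and $N$. On $\{\theta=\tau^i\}$ we have $|\beta-b^i|\le\eta_N$, and the complement of this event has probability at most $T\eta_N$. Also $B^i(\xi)-B^i(L)=(p_1\Delta-\lambda\Delta_T)/N$. Hence the four terms differ by $o(1)$ in expectation.

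For the last term, write
\[
(\tilde m-m,Q^i)=\frac1N\int_0^\theta\Delta\,Q^i\,dt+\int_\theta^T\tilde m\,Q^i\,dt-\int_\theta^Tm\,Q^i\,dt .
\]
Both $\tilde m$ and $m$ are averages of feasible rates. By Lemma \ref{lem:apriori}(i), the last two integrals have second moments at most $\kappa$, and they vanish on $\{\theta=T\}$. We obtain
\[
\E\,\Gamma^i(\beta,\tilde m,L)\le\E F(\omega,\xi)+\kappa\,\P(\tau^i(\xi)<T)^{1/2}+o(1).
\]
The same bounds show that $F(\omega,\xi)$ and $F(\omega,L)$ are bounded in $L^2$. By the total variation estimate of Lemma \ref{lem:hide}, we may replace $\xi$ by $L$ on the right-hand side at the cost of $o(1)$. The equilibrium inequality finishes the proof.
\end{proof}

\begin{Theorem}\label{thm:H1}
Under Assumptions \ref{ass} and \textbf{(H1)}, every sequence of $\varepsilon_N$-equilibria with $\varepsilon_N\to0$ and positive lags $\delta_N\to0$ satisfies
\begin{equation}\label{conv}
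\frac1N\sum_{i=1}^N\E\sup_{t\le T}|S^i_t-S^{*i}_t|^2\to0,\qquad \E\sup_{t\le T}\Big|\int_0^t(P_s-P^*_s)\,ds\Big|^2\to0 .
\end{equation}
\end{Theorem}

\begin{proof}
All quantities are evaluated at $\xi=L$. We bound the average of $\Gamma^i(\alpha^i,m,L)-\Gamma^i(b^i,m,L)$ from below.

\emph{Step 1: the quadratic terms.} Let $q_t(a)=\frac c2a^2+p_1m_ta$, so that $q_t\ge-p_1^2m_t^2/(2c)$, and put
\[
w^i=q(\alpha^i)-q(\alpha^i-v^i)=(c\alpha^i+p_1m)v^i-\frac c2(v^i)^2 .
\]
The difference $q(\alpha^i)-q(b^i)$ equals $w^i$ on $[0,\tau^i)$. On $[\tau^i,\tau)$, it is at least $w^i-p_1^2m^2/(2c)$. On $[\tau,T]$, its average over $i$ is $\frac c2\av{(\alpha^i)^2}+p_1m^2\ge0$.

Substitute $\alpha^i=\hat\alpha^i+u^i$ and $m=\av{\hat\alpha}+\av u$ in $w^i$. Then apply the inequality in \eqref{filter} on $[0,\tau]$, both to $u^i$ and to $\av u$. This yields
\begin{align*}
\av{\int_0^T[q(\alpha^i)-q(b^i)]\,dt}\ge{}&\frac c2\av{\int_0^\tau(v^i)^2dt}+\av{\int_0^\tau(c\hat\alpha^i+p_1\av{\hat\alpha})v^i\,dt}\\
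&-\kappa n\av{\1_{\{\tau^i<\tau\}}}.
\end{align*}
By \eqref{rare}, the last term has expectation $O(1/n)$.

\emph{Step 2: the remaining terms.} Let $\hat\Psi^i=c\hat\alpha^i+p_1\av{\hat\alpha}+B^i$. On $\{\tau^i=T\}$, we have $\alpha^i-b^i=v^i$, and \eqref{level} gives
\[
\int_0^\tau(c\hat\alpha^i+p_1\av{\hat\alpha})v^i\,dt+(B^i,\alpha^i-b^i)-G^i(b^i)\ge(\hat\Psi^i,v^i)-G^i(\hat\alpha^i)-\kappa n\sqrt h .
\]
On $\{\tau^i<T\}$, this holds up to an error $\kappa_\rho(1+|B^i|)(1+|u^i|)$. Take the expectation of this error on $\{\tau^i<T\}$ and average over $i$. By the Cauchy--Schwarz inequality, \eqref{rare} and the uniform integrability of $|B^i|^2$, the result tends to zero as $n\to\infty$, uniformly in $N$ and in the admissible $h$. Together with Proposition \ref{prop:taking}, we get
\begin{equation}\label{main}
\frac c2\av{\E\int_0^\tau(v^i)^2dt}+\av{\E\big[(\hat\Psi^i,v^i)+G^i(\alpha^i)-G^i(\hat\alpha^i)\big]}\le e_\rho(n)+\kappa n\sqrt h+o(1),
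\end{equation}
where $e_\rho(n)\to0$ as $n\to\infty$.

\emph{Step 3: the mean-field optimality condition.} By \eqref{lln}, $\|\hat\Psi^i-\Psi^i\|\le\kappa(\rho+N^{-1/2})$. Next, $(\Psi^i,v^i)=(E_h^*\Psi^i,u^i)$, and $e'(h):=\|E_h^*\Psi-\Psi\|\to0$ as $h\to0$. Finally, $G^i$ is Lipschitz in the norm of $H$ and $\|\hat\alpha^i-\alpha^{*i}\|\le\rho$. Thus the second term of \eqref{main} differs by at most $\kappa(\rho+N^{-1/2}+e'(h))$ from
\[
\av{\E\big[(\Psi^i,\alpha^i-\alpha^{*i})+G^i(\alpha^i)-G^i(\alpha^{*i})\big]},
\]
which is nonnegative by \eqref{VI}.

\emph{Step 4: conclusion.} We have $S^i_t-\hat S^i_t=\int_0^tv^ids+hv^i_t$. This is bounded in absolute value by $\sqrt T|v^i|+\sqrt h|u^i|$, and also by $R$. Using the first bound on $\{\tau=T\}$ and the second one elsewhere,
\[
\limsup_{N\to\infty}\av{\E\sup_t|S^i_t-S^{*i}_t|^2}\le\kappa\Big(\rho+e_\rho(n)+\frac1n+n\sqrt h+h+e'(h)\Big).
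\]
Let $h\to0$, then $n\to\infty$, then $\rho\to0$. This proves the first limit. The second one follows from \eqref{lln} and
\[
\int_0^t(P-P^*)\,ds=p_1\av{S^i_t-S^{*i}_t}+p_1\int_0^t\big(\av{\alpha^*-Q}-\bar\alpha^*+\bar Q\big)ds .\qedhere
\]
\end{proof}

\subsection{Failure of convergence under \textbf{(H2)}}

We now assume
\[
\textbf{(H2)}\qquad \sigma=0\quad\text{and}\quad \nu(dx)\le\nu_0(dx)+k\frac{dx}{|x|}\quad\text{for a finite measure $\nu_0$ and a constant $k$.}
\]
Then $L_t$ is the sum of its jumps and of a drift $\mu t$. We consider the data
\begin{equation}\label{data}
Q=Q^c=0,\quad \ell=0,\quad g(s)=-6s,\quad K=p_0=0,\quad C=p_1=\lambda=1,\quad S_0=1,\quad R=2+6T .
\end{equation}
All rates with values in $[0,6]$ are feasible. Since $L$ is a martingale, the expected cost of a square-integrable adapted rate $a$ is, up to a constant, $\E\int_0^T[(m_t-6)a_t+a_t^2/2]\,dt$. The mean-field equilibrium is $\alpha^*\equiv3$, with running cost $-9/2$. If one node plays $3-x+\Delta$ while the others play $3-x$, its running cost is
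\begin{equation}\label{flow}
-\frac92-f(x)-2x\Delta+\frac{\Delta^2}2+\frac{\Delta(3-x+\Delta)}N,\qquad f(x)=3x-\frac32x^2 .
\end{equation}
For small $x>0$, all nodes gain from restraint, but each of them would like to take $\Delta>0$.

The cartel will use the following statistic. Call $\xi\in H$ \emph{regular} on $[0,t)$ if
\[
N(\xi_s-\mu s)=\sum_{j:\,s_j\le s}y_j\qquad\text{for a.e. }s<t,
\]
with distinct $s_j\in[0,t)$, nonzero $y_j$ and $\sum|y_j|<\infty$. Such a representation is unique. Call $y_j$ \emph{small} if $|y_j|\le1$, and \emph{large} otherwise. If $\xi$ is regular on $[0,t)$ and no nonempty set of large jumps has its sum in $[-4,4]$, put
\[
\Phi_t(\xi)=\sum_{y_j\text{ small}}|y_j| .
\]
In all other cases put $\Phi_t(\xi)=\infty$. We set $\Phi_t=0$ for $t\le0$.

The function $\Phi_t(\xi)$ is nondecreasing in $t$ and depends only on $\xi\1_{[0,t]}$. It is Borel in $\xi$, by the Lusin--Souslin theorem applied to the injection of purely atomic measures into $H$ through their distribution functions. For joint measurability we use its left-continuous version, which differs from it at countably many times only.

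\begin{Lemma}\label{lem:test}
Assume \textbf{(H2)}.

\noindent\emph{(i)} There is $T_0\in(0,T]$ such that $\P(\Phi_{T_0}(L)\le1)\ge1/2$ for all $N$.

\noindent\emph{(ii)} Let $\delta>0$, and let $\Delta$ be a $\delta$-causal function of $L$ with paths in $H$. Then a.s., for a.e.\ $t$,
\[
\Phi_t(L+\Delta/N)\ge\Phi_t(L)+\Delta_t\1_{\{0<\Delta_t<2\}} .
\]
\end{Lemma}

\begin{proof}
(i) Split $\nu$ into a part dominated by $\nu_0$ and a part dominated by $k\,dx/|x|$. The first part produces a jump before $T_0$ with probability at most $T_0\nu_0(\R)$. The bound on the second part is invariant under $y=Nx$. Hence the sum of the moduli of its small jumps has expectation at most $2kT_0$.

Let $\varpi(dy)=k\1_{\{|y|>1\}}dy/|y|$. For the second part, the expected number of nonempty sets of large jumps with sum in $[-4,4]$ is at most
\[
\sum_{j\ge1}\frac{T_0^j}{j!}\int\1_{\{|y_1+\dots+y_j|\le4\}}\,\varpi(dy_1)\cdots\varpi(dy_j).
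\]
At the cost of a factor $j$, assume that $y_1$ has the largest modulus, and let $Y=\max(1,|y_2|,\dots,|y_j|)$. Then $y_1$ ranges over a set of length at most $8$, on which the density of $\varpi$ is at most $k/Y$. Write $1/Y=\int_1^\infty z^{-2}\1_{\{Y\le z\}}dz$ and use $\varpi(|y|\le z)=2k\log z$. For $2kT_0<1$, the sum is at most
\[
8kT_0\int_1^\infty z^{-2}e^{2kT_0\log z}\,dz=\frac{8kT_0}{1-2kT_0}.
\]
All three bounds are independent of $N$ and tend to zero with $T_0$.

(ii) Condition on $\omega$ and on $L$ up to time $l\delta$. This fixes $\Delta$ on $[0,(l+1)\delta)$. On the largest initial interval where it has a c\`adl\`ag version, it has countably many jumps. Since $L$ has independent increments and no fixed time of discontinuity, a.s.\ none of these jumps in $[l\delta,(l+1)\delta)$ occurs at a jump time of $L$. This holds for every $l$.

Suppose that $\Phi_t(L+\Delta/N)<\infty$, as there is otherwise nothing to prove. Then $\Delta$ is a.e.\ equal on $[0,t)$ to the sum of its jumps, counting one at time $0$ if necessary. The family $(y_j)$ is the disjoint union of the jumps of $NL$ and those of $\Delta$. Therefore
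\[
\Phi_t(L+\Delta/N)=\Phi_t(L)+W_t,
\]
where $W_t$ is the sum of the moduli of the small jumps of $\Delta$. Let $0<\Delta_t<2$. If $\Delta$ has no large jump before $t$, then $W_t\ge\Delta_t$. If it has some, their sum lies outside $[-4,4]$, so that $W_t>2>\Delta_t$.
\end{proof}

\begin{Theorem}\label{thm:H2}
Assume \textbf{(H2)} and take the data \eqref{data}. There is $c_0>0$ such that, for every $N$ and every lag $\delta>0$, the game has a symmetric $(4\delta+3T/N)$-equilibrium in which
\[
\P\big(S^{*i}_T-S^i_T\ge c_0\ \text{for all }i\big)\ge\frac12 ,
\]
and the expected cost of each node is below the mean-field cost by at least $c_0$. In particular, \eqref{conv} fails.
\end{Theorem}

\begin{proof}
Let $x_t(\xi)=\frac12e^{-2\Phi_t(\xi)}$, and let every node play $\alpha_t(\xi)=3-x_{t-\delta}(\xi)$. The cartel thus moves towards the competitive rate as suspicious jumps accumulate.

Let node $i$ deviate to $\beta$. We may assume $\|\beta\|<\infty$, since the expected cost is otherwise $+\infty$. Put $\Delta=\beta-\alpha(\xi)$, so that $\xi=L+\Delta/N$ by \eqref{inferred}. Solving this equation step by step shows that $\Delta$ is a $\delta$-causal function of $L$. Write $x=x(L)$, $x'=x(\xi)$ and $\hat\Delta=\Delta\1_{\{0<\Delta<2\}}$. Lemma \ref{lem:test}(ii) gives $x_t\ge x'_t(1+2\hat\Delta_t)$. Since $1\le f'\le3$ on $[0,1/2]$,
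\[
f(x'_t)+2x'_t\hat\Delta_t\le f(x_t)\le f(x_{t-\delta}).
\]
For $z\in[0,1/2]$ we have $2z\Delta-\Delta^2/2\le2z\hat\Delta$. Consequently,
\[
f(x'_{t-\delta})+2x'_{t-\delta}\Delta_t-\frac{\Delta_t^2}2\le f(x_{t-\delta})+7(x'_{t-\delta}-x'_t).
\]
The last term of \eqref{flow} is at least $-9/(4N)$. As $x'$ is nonincreasing with values in $[0,1/2]$, we have $\int_0^T(x'_{t-\delta}-x'_t)\,dt\le\delta/2$. The running cost without deviation is $-9/2-f(x_{t-\delta})$, so the deviation gains at most $7\delta/2+9T/(4N)$.

On the event of Lemma \ref{lem:test}(i), $S^{*i}_T-S^i_T=\int_0^Tx_{t-\delta}\,dt\ge c_0:=T_0e^{-2}/2$. The claim on the costs follows from $f(z)\ge2z$ on $[0,1/2]$.
\end{proof}

\section{Application: Models of unpredictable production}\label{sec:appl}

\subsection{A necessary and sufficient condition}

We say that \emph{the mean-field limit holds for $L$} if \eqref{conv} is true for all data satisfying Assumptions \ref{ass}, all positive lags $\delta_N\to0$ and all $\varepsilon_N$-equilibria with $\varepsilon_N\to0$.

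\begin{Corollary}\label{cor:iff}
Let $L$ be centered and square integrable.

\noindent\emph{(i)} If $\nu$ is finite, the mean-field limit holds for $L$ if and only if $\sigma>0$.

\noindent\emph{(ii)} Suppose that $\nu(dx)=k(x)\,dx/|x|$ near the origin, with $k(x)\to k_0\in[0,\infty]$ as $x\to0$. Then the mean-field limit holds for $L$ if and only if $\sigma>0$ or $k_0=\infty$.
\end{Corollary}

\begin{proof}
For small $\epsilon$ in case (ii), $V_\pm(\epsilon)\ge\frac12\epsilon^2\inf_{0<|x|\le\epsilon}k(x)$. So \textbf{(H1)} holds if $k_0=\infty$, as it does whenever $\sigma>0$. In the remaining cases \textbf{(H2)} holds. Apply Theorems \ref{thm:H1} and \ref{thm:H2}.
\end{proof}

Among pure-jump shocks, the limit thus holds for normal inverse Gaussian processes, and fails for compound Poisson and variance gamma processes. For the tempered stable densities $e^{-|x|}|x|^{-1-Y}$, $Y<2$, it holds exactly when $Y>0$. The dividing line is therefore neither finite activity nor finite variation. It does not depend on the amplitude of the shock.

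\begin{Remark}\rm
Small jumps of both signs are needed. Let $\sigma=0$ and $\nu((0,\infty))<\infty$, with arbitrary negative jumps. Put $\Phi_t(\xi)=0$ if, on $[0,t)$, $\xi$ has a c\`adl\`ag version without positive jumps, with the convention $\xi_{0-}=0$, such that
\[
\xi_s=\lim_{j\to\infty}\Big(\sum_{s'\le s}(\xi_{s'}-\xi_{s'-})\1_{\{|\xi_{s'}-\xi_{s'-}|>1/j\}}-s\int_{|x|>1/j}x\,\nu(dx)\Big).
\]
Put $\Phi_t(\xi)=\infty$ otherwise. By the L\'evy--It\^o decomposition, $L$ satisfies this identity a.s., which gives Lemma \ref{lem:test}(i). If $\Phi_t(L+\Delta/N)=0$, the jump times of $L$ and $\Delta$ are disjoint as before. Hence $\Phi_t(L)=0$, and $\Delta$ is a limit of sums of negative jumps. This gives Lemma \ref{lem:test}(ii), and Theorem \ref{thm:H2} follows with the same proof. The case $\nu((-\infty,0))<\infty$ is obtained by changing $S$ into $R-S$ in \eqref{data}.
\end{Remark}

\subsection{Charging rates and costs}

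Theorem \ref{thm:H1} concerns storage levels rather than their derivatives. The reason is that fast oscillations can be monitored through any L\'evy noise.

\begin{Proposition}\label{prop:chatter}
Take the data \eqref{data}, any centered square-integrable $L$, and positive lags $\delta_N\to0$. There are $O(1/N)$-equilibria with $|\alpha^i-\alpha^*|^2\ge T/2$ for all $i$, whose expected costs exceed the mean-field cost by $3T/4+o(1)$.
\end{Proposition}

\begin{proof}
Let $w_t=\mathrm{sgn}(\sin q_Nt)\1_{\{t<T/2\}}$. By the Riemann--Lebesgue lemma, we can choose $q_N\to\infty$ such that $A=\{|(L,w)|\le N^{-2}\}$ has probability at least $1-1/N$. All nodes play $3+w_t$ until $T/2+\delta_N$. Afterwards they play $3$ if $|(\xi,w)|\le N^{-2}$, and $6$ otherwise.

By \eqref{flow}, the expected cost without deviation is $J_N+O(1/N)$, where
\[
J_N=\int_0^T\Big[-\frac92-f(-w_t)\Big]dt\longrightarrow-\frac{9T}2+\frac{3T}4 .
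\]
We compare the cost of a deviation $\Delta$ with $J_N$, up to errors $O(1/N)$. On $[0,T/2]$ it gains at most $\min(T,2|(w,\Delta)|)$, and it gains nothing while the others play $3$. If they switch to $6$, its running cost becomes nonnegative, and it loses $\frac92(T/2-\delta_N)\ge T$ for large $N$. If they do not switch and $A$ occurs, then $|(w,\Delta)|\le2/N$. The expected gain is therefore $O(1/N)$.
\end{proof}

\section{Appendix}

We prove Proposition \ref{prop:mf}. Part (i) uses the potential structure of the game, as is done without the constraint in \cite{ABM}.

\begin{proof}[Proof of Proposition \ref{prop:mf}]
(i) Let $B=p_0-p_1(Q^0+\bar Q)-KQ-\lambda L_T$. The functional
\[
a\mapsto\E\Big[\frac c2|a|^2+\frac{p_1}2|\bar a|^2+(B,a)+G^1(a)\Big]
\]
is continuous and strongly convex on the nonempty closed convex set $\mathbb A$. It has a unique minimizer $\alpha^*$. Since $\E(\bar\alpha^*,\bar a)=\E(\bar\alpha^*,a)$, this minimizer is characterized by \eqref{VI} for $i=1$ and $a\in\mathbb A$. The same inequality says that $\alpha^*$ minimizes $\E\,\mathcal C^1(\cdot,P^*)$. This proves existence and uniqueness. For a general $\G$-progressive $a$, integrate out the coordinates $\omega^j$, $j\ne i$. This preserves feasibility and, by convexity, does not increase $\E G^i(a)$.

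(ii) Take a uniform grid $(t_l)$ of $[0,T]$. Consider the piecewise affine path equal to $S_0$ at $t_0,t_1,t_2$ and to $S^*_{t_l}$ at $t_{l+2}$. Its derivative consists of the cell averages of $\alpha^*$, shifted by two cells. It therefore converges to $\alpha^*$ for $\|\cdot\|$ as the mesh tends to zero.

Fix a fine grid. For $l\ge1$, approximate $S^*_{t_l}$ in $L^2$ by $\phi_l(\omega^c,\omega^1,L\1_{[0,t_l]})$, where $\phi_l$ is $\mathcal F_{t_l}$-measurable in $\omega$, uniformly Lipschitz in its last argument, and takes values in $[0,R]$. This is possible because sums of products of bounded functions of $\omega$ and bounded Lipschitz functions on $H$ are dense, and truncation to $[0,R]$ reduces the error. Replace the value at $t_{l+2}$ by $(1-\rho')\phi_l(\omega^c,\omega^1,\xi\1_{[0,t_l]})+\rho'S_0$, with $\rho'>0$ small. The derivative $\hat\alpha$ of the resulting path has the required properties, with a lag of one cell and $r=\rho'\min(S_0,R-S_0)$.

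(iii) Let every node $j$ play $\hat\alpha^j(\xi)$, and let node $i$ deviate to $\beta$. We may assume $\|\beta\|<\infty$, since the expected cost is otherwise $+\infty$. By \eqref{inferred}, $|\xi-L|\le(|\beta|+\kappa_\rho)/N$. The Lipschitz property of $\hat\alpha$ and \eqref{lln} give $\|P-P^*\|\le\kappa\rho(1+\|\beta\|)$ for $N\ge N(\rho)$. Let $J^*$ be the mean-field cost. By \eqref{VI}, for small $\rho$,
\[
\E\,\mathcal C^i(\beta,P)\ge J^*+\frac c2\|\beta-\alpha^{*i}\|^2-\kappa\rho(1+\|\beta\|)^2\ge J^*-\kappa\rho .
\]
Without deviation, the expected cost is at most $J^*+\kappa\rho$. The profile is thus a $\kappa\rho$-equilibrium for large $N$. It remains to let $\rho=\rho_N\to0$ slowly.
\end{proof}

\end{document}
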